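# Strong Stationarity, Degeneracy Certificates and Complexity of an ℓ₁ Elastic Interior-Point Method for Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the ℓ₁ elastic interior-point method of Coulibaly and Orban for mathematical programs with complementarity constraints and strengthen its global convergence theorem. The method handles complementarity as ordinary smooth constraints, starts anywhere, and uses at most three Cholesky factorizations per iteration. Assume locally Lipschitz second derivatives and bounded iterates. If the penalty parameter stays bounded, the returned points accumulate only at strongly stationary points. If it diverges, the iterates at which it is raised accumulate only at infeasible stationary points or at feasible points where the constant rank or the Guignard condition fails. When a compact set containing the iterates has no point of these two kinds, the KKT residual is reduced to $\epsilon$, with bounded multipliers, in $O(\epsilon^{-3/2})$ iterations. This order cannot be improved even without constraints. An example shows that the degeneracy certificate stated for the original method is not valid.

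## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\ge0,\quad \min\{x_1,x_2\}=0,\tag{MPCC}$$

where $x=(x_0,x_1,x_2)$ and $x_1,x_2\in\mathbb R^p$. With $\xi_i(x)=x_{1i}x_{2i}$, it is equivalent to the smooth program

$$\min_x f(x)\quad\text{subject to}\quad h(x)\ge0,\qquad h=(c_{\mathcal E},-c_{\mathcal E},c_{\mathcal I},x_1,x_2,\xi,-\xi):\mathbb R^n\to\mathbb R^m.\tag{1.1}$$

Coulibaly and Orban (2009) apply a general-purpose elastic method to (MPCC). Their Theorems 4.1–4.3 describe three outcomes: a strongly stationary point, a stationary point of the infeasibility, or a feasible point violating the MPCC-MFCQ. No rate is given. Moreover, the third outcome is incorrect as stated in that report, because the method can approach a point that satisfies even the MPCC-LICQ and is not strongly stationary (Example 2.1).

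We add one concave term to the elastic barrier function and take regularized Newton steps along parabolic arcs, using negative curvature when a factorization reveals it. The resulting algorithm sees only $f$ and $h$ and needs no problem constants. For locally Lipschitz Hessians and bounded iterates, we prove the following.

If the penalty parameter is bounded, every limit of the returned points is strongly stationary (Theorem 4.1). Accuracy $\epsilon$ then costs $O(\epsilon^{-3/2})$ iterations provided a constant rank condition holds at the feasible limit points, and $O(\epsilon^{-5/3})$ iterations otherwise (Theorem 5.1).

If the penalty parameter diverges, every limit of the iterates at which it is raised is stationary for the ℓ₁ infeasibility. If such a limit is feasible, it violates the constant rank or the Guignard condition, and hence the MPCC-LICQ (Theorem 4.2). For affine $c_{\mathcal E}$ and $c_{\mathcal I}$ it violates the Guignard condition, the weakest qualification that makes local minimizers strongly stationary.

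Theorem 5.2 combines the two statements into a worst-case bound.

Section 2 constructs the merit function and §3 states the algorithm. Global convergence is the subject of §4 and complexity that of §5. We examine sharpness and limitations in §6.

### 1.1. Related Research

Under the MPCC-LICQ, interior-penalty methods (Leyffer et al., 2006; Pozharskiy et al., 2026) and general augmented Lagrangian methods (Izmailov et al., 2012) reach C-stationary points. Strong stationarity requires further hypotheses on the sequences they generate. Approximate second-order points give M-stationarity (Anitescu et al., 2007; Andreani et al., 2018), and Anitescu et al. obtain strong stationarity from exact ones. The use of the negative curvature of $x_{1i}x_{2i}$ to exclude spurious limits comes from these works and from Scholtes (2001).

Other methods work explicitly with the complementarity pairs. Birgin and Martínez (2026) reach strong stationarity under the MPCC-LICQ by swapping variables. Nurkanović and Leyffer (2025) reach B-stationarity under the MPCC-MFCQ through combinatorial subproblems; their hypothesis and ours are not comparable. Wang et al. (2026) bound the cost of approximate M- or C-stationarity.

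For barrier methods, Haeser et al. (2019) prove an $O(\epsilon^{-3/2})$ bound with linear constraints. Hinder and Ye (2024) prove $O(\epsilon^{-7/4})$ for Fritz John points with nonconvex constraints, but every feasible point of (1.1) is such a point when $p\ge1$. The LUR framework (2026) transfers unconstrained rates to a barrier written in local coordinates. It keeps its iterates strictly feasible, which (1.1) does not allow. We know of no published $O(\epsilon^{-3/2})$ bound for strong stationarity in (MPCC), even under the MPCC-LICQ.

Several of our tools are borrowed. The elimination of elastic variables is from Gould et al. (2003). The arcs are second-order corrections (Fletcher, 1982), analyzed as retractions are in Absil et al. (2008). The concave logarithm resembles the potential of Karmarkar (1984). Case 1 in the proof of Theorem 4.2 adapts an argument of Davis et al. (2018).

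### 1.2. Notation

The norm $\|\cdot\|$ is Euclidean and $\|d\|_P^2=d^TPd$. The Jacobian of $h$ is $J$. We write $\varphi''[a,a']=a^T\nabla^2\varphi\,a'$, componentwise for vector functions. The infeasibility measures are

$$\theta_1(x)=\sum_j\max\{0,-h_j(x)\},\qquad \theta_\infty(x)=\max_j\max\{0,-h_j(x)\}.$$

A point is stationary for $\theta_1$ if all directional derivatives of $\theta_1$ there are nonnegative. In proofs, $C$ and $\delta$ are positive constants whose values may change from line to line.

### 1.3. Assumptions and Basic Results

The following is in force throughout.

**Assumption 1.1.** *The functions $f$, $c_{\mathcal E}$ and $c_{\mathcal I}$ have locally Lipschitz second derivatives on $\mathbb R^n$.*

The strongly stationary points of (MPCC), in the sense of Scheel and Scholtes (2000), are exactly the KKT points of (1.1).

**Definition 1.1.** *We call $(x,y)$ an $\epsilon$-KKT pair if*

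$$y\ge0,\qquad \|\nabla f(x)-J(x)^Ty\|\le\epsilon,\qquad \theta_\infty(x)\le\epsilon,\qquad |y_jh_j(x)|\le\epsilon\ \text{ for all } j.$$

As $\epsilon\to0$, limits of such points are strongly stationary provided $y$ stays bounded. Our results therefore always include a bound on $y$.

Let $x^*$ be feasible. An index $i$ is *biactive* if $x^*_{1i}=x^*_{2i}=0$. Let $\mathcal G$ be the family of those functions $c_j$, $x_{1i}$, $x_{2i}$ that vanish at $x^*$. Let $\mathcal G_0\subseteq\mathcal G$ consist of the $c_j$, $j\in\mathcal E$, and of the vanishing member of each pair that is not biactive. The linearized cone of (1.1) at $x^*$ is

$$\mathcal C=\{d:\ \nabla\varphi(x^*)^Td=0\ \ (\varphi\in\mathcal G_0),\quad \nabla\varphi(x^*)^Td\ge0\ \ (\varphi\in\mathcal G)\}.$$

Let $\mathcal R$ index all components of $h$ except the $\pm\xi_i$ with $i$ biactive, and let $\theta_{\mathcal R}$ be the largest violation among them.

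**Definition 1.2.** *At $x^*$, we say that*

1. *the MPCC-CRCQ (constant rank condition) holds if the gradients of every subfamily of $\mathcal G$ have constant rank near $x^*$;*
2. *the GCQ (Guignard condition) holds if $\mathcal C$ is the closed convex hull of the tangent cone to the feasible set;*
3. *the relaxed error bound holds if, for some $C$, every $x$ near $x^*$ lies within $C\theta_{\mathcal R}(x)$ of the set $\{h_j\ge0,\ j\in\mathcal R\}$.*

The MPCC-LICQ and MPCC-MFCQ are the usual LICQ and MFCQ for the program in which all vanishing members of pairs are fixed at zero. The MPCC-LICQ implies the MPCC-CRCQ, and it implies the GCQ (Flegel and Kanzow, 2005). Affine constraints always satisfy the MPCC-CRCQ. The two conditions together do not imply the MPCC-MFCQ: consider the origin with $p=2$ and the constraint $x_{11}=x_{12}$.

**Lemma 1.1.** *Let $x^*$ be feasible.*

1. *The relaxed error bound holds under the MPCC-CRCQ. It also holds under the MPCC-MFCQ if no index is biactive.*
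2. *Under the GCQ, every element of $\mathcal C$ is a finite sum of directions $d\in\mathcal C$ that are complementary, meaning that $d_{1i}d_{2i}=0$ for all biactive $i$.*

*Proof.* Near $x^*$, the constraints in $\mathcal R$ have the same solutions as the system $\varphi=0$ $(\varphi\in\mathcal G_0)$, $\varphi\ge0$ $(\varphi\in\mathcal G\setminus\mathcal G_0)$, whose violation is at most $C\theta_{\mathcal R}$. Under the respective hypotheses, this system satisfies the constant rank condition or the MFCQ. Either one bounds the distance to the solution set locally by a multiple of the violation (Janin, 1984; Minchenko and Stakhovski, 2011; Robinson, 1976).

Tangent directions belong to $\mathcal C$ and are complementary. The complementary directions form a finite union of polyhedral cones. The sum of these cones is closed and convex, so under the GCQ it contains $\mathcal C$. □

## 2. The Modified Elastic Approach

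We first show why the original method must be changed.

**Example 2.1.** Let $n=2$, $p=1$ and $f=\frac12(x_1-1)^2+\frac12(x_2-1)^2$, with no general constraints. The barrier function of Coulibaly and Orban (2009) is

$$f+\nu(s_1+s_2+x_1x_2+2s_3)-\mu\log\big[(x_1+s_1)(x_2+s_2)(x_1x_2+s_3)s_1s_2s_3\big].$$

Their rule (4.9) raises $\nu$ if $|y_3-\nu|>\gamma\nu$, where $y_3=\mu/(x_1x_2+s_3)$ and $\gamma\in(0,1)$ is fixed. Take $\nu\ge1$ and $\mu=(1-\gamma)/(\nu+1)^2$, and minimize over $s$. At $x_1=x_2=t>0$, both remaining partial derivatives equal

$$(\nu+1)t-1-y_3t-y_1,\qquad\text{where } 0<y_1<\mu/t,\quad 0<y_3<\mu/t^2.$$

This expression is negative at $t=1/(\nu+1)$ and positive at $t=2/(\nu+1)$. Hence there is an exact stationary point in between, and there $y_3<\mu(\nu+1)^2\le(1-\gamma)\nu$.

If these points are selected, rule (4.9) raises $\nu$ at every iteration, and the iterates tend to the origin. The origin satisfies the MPCC-LICQ, contrary to Theorem 4.3 of that report, and $f$ decreases along both feasible half-axes. The gap in the original proof is that the limiting multiplier may be carried entirely by the constraint $x_1x_2=0$, whose gradient vanishes.

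Now let $\nu\ge1$ and $\mu\in(0,1]$, and put

$$\tau=\mu/\nu,\qquad K=\sqrt\nu .$$

The elastic problem for (1.1) minimizes $f/\nu+\sum_js_j$ subject to $h+s\ge0$ and $s\ge0$. For $a\in\mathbb R$, define

$$D(a)=\sqrt{a^2+4\tau^2},\qquad \sigma(a)=\tfrac12\big(D(a)-a\big).$$

Then $\sigma(\sigma+a)=\tau^2$, and $D$ is 1-Lipschitz with $D\ge2\tau$. The function $s\mapsto s-\tau\log(a+s)-\tau\log s$ is minimized at $s(a)=\tau+\sigma(a)$. Call its minimum $B(a)$. Our merit function is

$$\Phi(x)=\frac{f(x)}{\nu}+\sum_{j=1}^m\psi(h_j(x)),\qquad \psi(a)=B(a)+K\tau\log\big(s(a)+\mu\big).\tag{2.1}$$

The last term is the modification. For large $\nu$ it barely changes the multiplier estimate $\pi=-\psi'$, but it makes $\psi$ concave wherever the violation exceeds $\mu$.

**Lemma 2.1.** *With $D=D(a)$,*

1. *$2\tau/(3D)\le\pi(a)\le1+1/K\le2$ and $a\pi(a)\le2\tau$;*
2. *if $a>0$, then $\pi(-a)\ge a/(a+\tau)$ and $\pi(-a)\ge\pi(a)-1/K$;*
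3. *$-K\tau/D^2\le\psi''(a)\le2\tau/D^2$ and $|\psi'''(a)|\le10K\tau/D^3$;*
4. *if $a\le-\mu$, then $\psi''(a)\le(2-K/9)\tau/D^2$.*

*Proof.* Differentiation gives $\sigma'=-\sigma/D$, $\sigma''=2\tau^2/D^3$, $\sigma'''=-6\tau^2a/D^5$, and

$$-B'=\frac{\sigma}{\sigma+\tau}=\frac{\tau}{\tau+\sigma+a},\qquad B''=\frac{\tau}{D(D+2\tau)},\qquad |B'''|\le\frac{2\tau}{D^3}.$$

Put $S=\sigma+\tau+\mu\ge\nu\tau$. Then $\pi=-B'+K\tau\sigma/(DS)$, and the second term lies in $[0,1/K]$ because $\sigma\le D$. Since $\sigma+a\le D$ and $\tau\le D/2$, the bounds on $\pi$ follow. For $a>0$ we have $\sigma\le\tau^2/a$, so each of the two terms of $\pi$ is at most $\tau/a$. This proves 1. Part 2 holds because $\sigma(-a)\ge a$ and $-B'$ is decreasing.

Let $u=\sigma'/S$ and $w=\sigma''/S$. Then $|u|\le1/D$, $0\le w\le1/(\nu D^2)$ and $|\sigma'''|/S\le3/D^3$. Part 3 follows from

$$\psi''=B''+K\tau(w-u^2),\qquad \psi'''=B'''+K\tau(\sigma'''/S-3uw+2u^3).$$

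If $a\le-\mu$, then $\sigma\ge\mu\ge\tau$, so $|u|\ge1/(3D)$. This gives 4. □

## 3. Interior-Point Framework

At a point $x$, write $D_j=D(h_j(x))$ and $D=\operatorname{diag}(D_j)$. Given radii $b,r\in(0,1]$, set

$$P=\frac{J^TD^{-2}J}{b^2}+\frac{I}{r^2},\qquad E=\{d:\|d\|_P\le1\},\qquad \Delta=\tau b^2.\tag{3.1}$$

Thus $\|D^{-1}Jd\|\le b$ and $\|d\|\le r$ on $E$. Given a symmetric bilinear map $\Gamma:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, set

$$R(d)=x+d+\tfrac12\Gamma(d,d),\qquad \Psi=\Phi\circ R,\qquad g=\nabla\Phi(x)=\nabla\Psi(0).$$

**Algorithm 3.1** Trial Step

**Step 1.** Attempt a Cholesky factorization of $A=\nabla^2\Psi(0)+\Delta P$.

**Step 2.** If it fails, the first nonpositive pivot yields $d\ne0$ with $d^TAd\le0$. Scale $d$ so that $\|d\|_P=1$ and $g^Td\le0$.

**Step 3.** If it succeeds, set $d=-A^{-1}g$. If $d\in E$, call the step *interior*. Otherwise divide $d$ by $\|d\|_P$.

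**Step 4.** Return $x^+=R(d)$.

A subscript $+$ denotes evaluation at $x^+$ with the same parameters. The quality of $\Gamma$ is measured by

$$\kappa=\max_{a,a'\in E}\Big(\big\|D^{-1}\big(h''(x)[a,a']+J\Gamma(a,a')\big)\big\|^2+\|\Gamma(a,a')\|^2/r^2\Big)^{1/2}.\tag{3.2}$$

For $\varphi\in\{f,h_1,\dots,h_m\}$, let $L_\varphi$ be both a bound and a Lipschitz constant for $\nabla^2\varphi$ on the ball of radius 2 about $x$. Put $L=\sum_\varphi L_\varphi$.

**Lemma 3.1.** *Let $\chi=1/2000$ and suppose that*

$$Kb\le\chi,\qquad K\kappa\le\chi b,\qquad 5Lr^2(r+\kappa)\le\chi\Delta.\tag{3.3}$$

*Then either*

$$\Phi(x^+)\le\Phi(x)-\Delta/4,\tag{3.4}$$

*or the step is interior, $\|\nabla\Phi(x^+)\|_{P_+^{-1}}\le3\Delta$, and $|h_j(x^+)-h_j(x)|\le D_j/2$ for all $j$.*

*Proof.* We first show that $\nabla^2\Psi$ varies little on $E$. A tilde denotes composition with $R$. Let $d,a,a'\in E$. Since $\kappa\le1$, we have $\|R(d)-x\|\le2r$ and $\|R'(d)a-a\|=\|\Gamma(d,a)\|\le\kappa r$. From

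$$\tilde\varphi''(d)[a,a']=\varphi''(R(d))[R'(d)a,R'(d)a']+\nabla\varphi(R(d))^T\Gamma(a,a')$$

we obtain

$$\sum_\varphi\big|(\tilde\varphi''(d)-\tilde\varphi''(0))[a,a']\big|\le L(2r^3+3\kappa r^2+2\kappa r^2)\le\chi\Delta.\tag{3.5}$$

Let $u(d)=D^{-1}(\tilde h(d)-h(x))$. By (3.2), (3.3) and (3.5),

$$\|u''(d)[a,a']\|\le\kappa+\chi b^2/2\le2\chi b/K.$$

As $u(0)=0$ and $\|u'(0)a\|\le b$, integration gives

$$\|(u'(d)-u'(0))a\|\le2\chi b/K,\qquad \|u'(d)a\|\le2b,\qquad \|u(d)\|\le2b\le\tfrac12.\tag{3.6}$$

In particular $D(\cdot)\ge D_j/2$ between $h_j(x)$ and $\tilde h_j(d)$. By Lemma 2.1, the values of $\psi'$ at these two points differ by at most $8K\tau|u_j(d)|/D_j$, and those of $\psi''$ by at most $80K\tau|u_j(d)|/D_j^2$. Now

$$\Psi''(d)[a,a]=\frac{\tilde f''(d)[a,a]}{\nu}+\sum_j\psi'(\tilde h_j(d))\,\tilde h_j''(d)[a,a]+\sum_j\psi''(\tilde h_j(d))\,\big(\tilde h_j'(d)a\big)^2 .$$

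We pass from $0$ to $d$ by changing, in this order, the second derivatives of $\tilde f$ and $\tilde h$, the factors $\psi'$, the squares, and the factors $\psi''$. The four changes are at most

$$2\chi\Delta,\qquad 8K\tau\cdot2b\cdot\frac{2\chi b}{K},\qquad 2K\tau\cdot\frac{2\chi b}{K}\cdot3b,\qquad 80K\tau\cdot2b\cdot4b^2 .$$

Their sum is at most $686\chi\Delta\le\Delta/2$. Therefore

$$-\tfrac12\Delta P\preceq\nabla^2\Psi(d)-\nabla^2\Psi(0)\preceq\tfrac12\Delta P\qquad(d\in E).\tag{3.7}$$

Now let $d$ be the computed step. If it is not interior, then $\|d\|_P=1$ and $g^Td+\frac12d^TAd\le0$. Hence $g^Td+\frac12d^T\nabla^2\Psi(0)d\le-\Delta/2$, and (3.7) gives (3.4).

If it is interior, then $g+\nabla^2\Psi(0)d=-\Delta Pd$, and (3.7) gives $\|\nabla\Psi(d)\|_{P^{-1}}\le3\Delta/2$. Let $\|a\|_P=1$. The vector $(u'(d)a/b,\ R'(d)a/r)$ is within $2\chi+\kappa\le3\chi$ of the unit vector $(u'(0)a/b,\ a/r)$. Since $D_+\preceq\frac32D$, it follows that

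$$\|R'(d)a\|_{P_+}\ge\tfrac23(1-3\chi)\ge\tfrac12.$$

Thus $R'(d)$ is invertible, and the identity $\nabla\Psi(d)=R'(d)^T\nabla\Phi(x^+)$ yields $\|\nabla\Phi(x^+)\|_{P_+^{-1}}\le3\Delta$. The bound on $h(x^+)-h(x)$ is contained in (3.6). □

We use either $\Gamma=0$ or

$$\Gamma(a,a')=-G^{-1}J^TD^{-2}h''(x)[a,a'],\qquad G=J^TD^{-2}J+I/r^2.\tag{3.8}$$

The choice (3.8) minimizes the expression in (3.2) for each pair $(a,a')$. Both choices therefore satisfy

$$\kappa\le Lr^2/(2\tau).\tag{3.9}$$

With (3.8), $\nabla^2\Psi(0)=\nabla^2\Phi(x)-\sum_j\eta_j\nabla^2h_j(x)$, where $\eta=D^{-2}JG^{-1}g$. No tensor needs to be formed.

**Algorithm 3.2** Elastic Method

**Step 0.** Choose any $x^0$ and set $\nu=\mu=1$. Now, and whenever $\nu$ or $\mu$ changes, set $\rho=\sqrt\tau/25$.

For $k=0,1,\dots$, perform Step 1 if $\theta_\infty(x^k)>\mu$ and Step 2 otherwise. Set $x^{k+1}=x^+$ if the trial point is accepted, and $x^{k+1}=x^k$ if not.

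**Step 1.** Apply Algorithm 3.1 at $x^k$ with $b=\nu^{-2}$, $r=(\tau\nu^{-3})^{1/2}$ and $\Gamma=0$. If (3.4) holds, accept. Otherwise double $\nu$.

**Step 2.** Apply Algorithm 3.1 at $x^k$ with $b=\sqrt\rho$, $r=\rho$ and $\Gamma$ from (3.8).

- If (3.4) holds, accept and replace $\rho$ by $\min\{2\rho,\sqrt\tau/25\}$.
- Otherwise, if $\|\nabla\Phi(x^+)\|_{P_+^{-1}}\le3\Delta$ and $\theta_\infty(x^+)\le3\mu$, *return* the pair $(x^+,y)$ defined below, halve $\mu$, and continue.
- Otherwise halve $\rho$.

The returned multiplier is

$$y=\nu\big(\pi(h(x^+))+b^{-2}D_+^{-2}J_+\omega\big),\qquad \omega=P_+^{-1}\nabla\Phi(x^+).$$

An iteration evaluates the data at no more than two points and factorizes at most the three matrices $G$, $A$ and $P_+$.

**Lemma 3.2.** *Every returned pair is a $12\nu\mu$-KKT pair with $\|y\|_\infty\le4\nu$.*

*Proof.* We have $\|\omega\|_{P_+}\le3\tau b^2$ and $b^2=r$. By (3.1),

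$$\|\nabla f(x^+)-J_+^Ty\|=\nu\|\omega\|/r^2\le3\mu .$$

Write $\pi_j=\pi(h_j(x^+))$. As $b\le1/5$, Lemma 2.1 gives $|y_j/\nu-\pi_j|\le3\tau b/(D_+)_j\le\pi_j$. Hence $0\le y_j\le2\nu\pi_j\le4\nu$, and $-12\nu\mu\le y_jh_j(x^+)\le4\mu$. □

## 4. Global Convergence

From now on we also make the following assumption.

**Assumption 4.1.** *The iterates $x^k$ lie in a compact set $\mathcal X$.*

One value of $L$ then serves all points of $\mathcal X$. Since $|\psi'|\le2$, the oscillation of $\Phi$ on $\mathcal X$ is bounded by a number $\Omega$ independent of $\nu$ and $\mu$. A *phase* is a maximal run of iterations with the same $\nu$ and $\mu$. The value of $\tau$ is halved from each phase to the next.

**Lemma 4.1.** *A phase has at most $C\tau^{-5/3}$ iterations, where $C$ depends only on $L$, $\Omega$ and $\nu$. If $\kappa\le M\rho$ at every Step 2 of the phase, it has at most $C\tau^{-3/2}$ iterations, where $C$ now also depends on $M$.*

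*Proof.* In Step 2, conditions (3.3) read

$$K\sqrt\rho\le\chi,\qquad K\kappa\le\chi\sqrt\rho,\qquad 5L\rho(\rho+\kappa)\le\chi\tau .$$

By (3.9), they hold when $\rho\le\bar\rho:=\delta\tau^{2/3}$, for a small $\delta$ depending on $L$ and $\nu$. If $\kappa\le M\rho$, they hold when $\rho\le\bar\rho:=\delta\tau^{1/2}$, with $\delta$ also depending on $M$.

When they hold, Lemma 3.1 shows that $\rho$ is not halved, because $h_j\ge-\mu$ implies $h_j-D_j/2\ge-3\mu$. Thus $\rho\ge\rho_{\min}:=\min\{\bar\rho/2,\sqrt\tau/25\}$ throughout the phase.

An accepted step lowers $\Phi$ by at least $\tau/(4\nu^4)$ in Step 1 and by at least $\tau\rho_{\min}/4$ in Step 2. The number of halvings of $\rho$ exceeds the number of acceptances in Step 2 by at most $\log_2(1/\rho_{\min})$. The length of the phase is therefore at most

$$\frac{4\Omega\nu^4}{\tau}+\frac{8\Omega}{\tau\rho_{\min}}+\log_2\frac1{\rho_{\min}}+1.\qquad\square$$

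We begin with the case of a bounded penalty parameter.

**Theorem 4.1.** *Let Assumptions 1.1 and 4.1 hold, and suppose that $\nu$ is doubled finitely often. Then infinitely many pairs are returned, they form a bounded sequence, and every limit point of the returned points is strongly stationary for (MPCC).*

*Proof.* Each phase is finite, so $\mu$ is halved infinitely often. In Step 2, (3.9) gives $\kappa\le L$, so $\|x^+-x^k\|\le(1+L)\rho$ and the returned points are bounded. By Lemma 3.2, the multipliers are bounded and the residuals tend to zero. Every limit is thus a KKT pair of (1.1). □

The next result shows what divergence of the penalty parameter certifies.

**Theorem 4.2.** *Let Assumptions 1.1 and 4.1 hold. Suppose that $\nu$ is doubled at the iterations of an infinite set $\mathcal K$, and let $x^*$ be a limit point of $\{x^k\}_{\mathcal K}$. Then $x^*$ is stationary for $\theta_1$. If $x^*$ is feasible, then*

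1. *the MPCC-CRCQ or the GCQ fails at $x^*$, and hence so does the MPCC-LICQ;*
2. *if $c_{\mathcal E}$ and $c_{\mathcal I}$ are affine, the GCQ fails at $x^*$;*
3. *if no index is biactive, the relaxed error bound fails at $x^*$, and hence so does the MPCC-MFCQ.*

*Proof.* We work along a subsequence converging to $x^*$ and omit the index $k$. The argument uses only that $x\in\mathcal X$, $x\to x^*$, $\nu\to\infty$, $\mu\le1$, $\theta_\infty(x)>\mu$, and that Step 1 rejects its trial point.

By (3.9), the parameters of Step 1 satisfy

$$Kb=\nu^{-3/2},\qquad K\kappa/b\le L\nu^{-1/2},\qquad r^2(r+\kappa)/\Delta\le\nu^{-1/2}+L\nu^{-2}.$$

So (3.3) eventually holds, and by Lemma 3.1 the rejected step is interior. Put $\pi_j=\pi(h_j(x))$ and $W_j=\psi''(h_j(x))+\tau/D_j^2$. Then

$$A=\frac{\nabla^2f}{\nu}-\sum_j\pi_j\nabla^2h_j+\sum_jW_j\nabla h_j\nabla h_j^T+\frac I\nu\succ0 .\tag{4.1}$$

Moreover, $g=-Ad$ with $d\in E$, and $|W_j|D_j\le2K$. Hence

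$$\|g\|\le(2L+1)r+2K\|J\|b\to0,\qquad\text{and so}\qquad\sum_j\pi_j\nabla h_j(x)\to0.\tag{4.2}$$

By Lemma 2.1, any limit $\pi^*$ of $(\pi_j)$ lies in $[0,1]^m$, with $\pi^*_j=0$ if $h_j(x^*)>0$ and $\pi_j^*=1$ if $h_j(x^*)<0$. Thus $\theta_1'(x^*;a)\ge-(\pi^*)^TJ(x^*)a=0$ for all $a$, and $x^*$ is stationary for $\theta_1$.

Let $x^*$ be feasible. After passing to a subsequence, one of two cases holds throughout.

**Case 1: $\theta_{\mathcal R}(x)>\mu$.** We show that the relaxed error bound fails. Suppose it holds. Write $\theta=\theta_{\mathcal R}(x)\to0$, and choose $\bar x$ with $h_j(\bar x)\ge0$ for $j\in\mathcal R$ and $\|\bar x-x\|\le C\theta$. The gradients omitted from $\mathcal R$ vanish at $x^*$, so the sum in (4.2) still tends to zero when restricted to $\mathcal R$. The most violated constraint in $\mathcal R$ has $\pi_j\ge1/2$, and every constraint has $\pi_jh_j(x)\le2\tau$. A Taylor expansion gives

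$$0\le\sum_{j\in\mathcal R}\pi_jh_j(\bar x)\le-\theta/2+2m\tau+o(\theta).$$

This is impossible because $\tau<\theta/\nu$.

**Case 2: $\theta_{\mathcal R}(x)\le\mu$.** Now some biactive index $i$, which we may take to be fixed, has $|\xi_i(x)|>\mu$. We assume the MPCC-CRCQ and the GCQ, and contradict (4.1).

*(a) Separation of scales.* Let $t=\min\{|x_{1i}|,|x_{2i}|\}$. Both coordinates tend to zero, so $\mu=o(t)$. Both are at least $-\mu$, so both are positive.

Refine the subsequence so that $\varphi(x)/t$ has a limit for each $\varphi\in\mathcal G$. This limit lies in $[0,\infty]$ because $\varphi(x)\ge-\mu$. Let $\mathcal S$ be the subfamily for which it is zero. Members of $\mathcal G_0$ are $O(\mu)$ at $x$, so $\mathcal G_0\subseteq\mathcal S$. Every function $c_j$, $x_{1l}$ or $x_{2l}$ outside $\mathcal S$, active or not, is at least $\delta t$ at $x$. Define

$$\mathcal C_{\mathcal S}=\{a\in\mathcal C:\ \nabla\varphi(x^*)^Ta=0\ \ (\varphi\in\mathcal S)\}.$$

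*(b) The cone $\mathcal C_{\mathcal S}$ contains a direction with $a_{1i}>0$.* If it does not, the theorems of Farkas and Carathéodory give

$$-\nabla x_{1i}=\sum_{\varphi\in\mathcal B}\beta_\varphi\nabla\varphi(x^*),$$

where $\mathcal B\subseteq\mathcal G$ has independent gradients and $\beta_\varphi>0$ for $\varphi\in\mathcal B\setminus\mathcal S$. By constant rank, $\nabla x_{1i}$ remains in the span of these gradients near $x^*$. Completing $\mathcal B$ to a local coordinate system shows that $x_{1i}=F\big((\varphi(x))_{\varphi\in\mathcal B}\big)$, where $F$ is $C^1$, $F(0)=0$ and $\nabla F(0)=-\beta$.

The mean value theorem gives $x_{1i}=-\sum_{\mathcal B}\tilde\beta_\varphi\varphi(x)$ with $\tilde\beta\to\beta$. Members outside $\mathcal S$ contribute negatively, and the others contribute $o(t)$. This contradicts $x_{1i}\ge t$. The same argument applies to $x_{2i}$.

*(c) A test direction.* Decompose the two directions from (b) by Lemma 1.1. All summands lie in $\mathcal C_{\mathcal S}$, because each $\nabla\varphi(x^*)$, $\varphi\in\mathcal S$, is nonnegative on $\mathcal C$ and vanishes on the sum. We obtain complementary directions $a,a'\in\mathcal C_{\mathcal S}$ with $a_{1i}>0$ and $a'_{2i}>0$. Set $v^*=a-a'$. For biactive $l$,

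$$v^*_{1l}v^*_{2l}=-a_{1l}a'_{2l}-a'_{1l}a_{2l}\le0,$$

with strict inequality for $l=i$. For the other pairs this product is zero.

Let $v=v(x)$ be the orthogonal projection of $v^*$ onto the common null space of the $\nabla\varphi(x)^T$, $\varphi\in\mathcal S$. By constant rank, $v(\cdot)$ is $C^1$ near $x^*$, and $v(x^*)=v^*$. Put $w=v'(x)v(x)$, which is bounded, and

$$Q(\varphi)=\varphi''[v,v]+\nabla\varphi^Tw.$$

For $\varphi\in\mathcal S$, differentiating $\nabla\varphi^Tv\equiv0$ along $v$ gives $Q(\varphi)=0$. Adding $g^Tw=o(1)$ to $v^TAv$ and using (4.1), we find

$$0\le v^TAv=-\sum_j\pi_jQ(h_j)+\sum_jW_j(\nabla h_j^Tv)^2+o(1).\tag{4.3}$$

*(d) The first sum.* Consider a component $h_j$ that is not a product. Either it is $\pm\varphi$ with $\varphi\in\mathcal S$, and $Q(h_j)=0$, or it is at least $\delta t$, and $\pi_j\le2\tau/(\delta t)\to0$.

The two components $\pm\xi_l$ contribute $(\pi(-\xi_l)-\pi(\xi_l))\,Q(\xi_l)$, where

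$$Q(\xi_l)=2v_{1l}v_{2l}+x_{1l}w_{2l}+x_{2l}w_{1l}\to2v^*_{1l}v^*_{2l}.$$

For a pair that is not biactive, this limit uses that the vanishing member lies in $\mathcal S$, so its component of $w$ is zero. If the limit is nonzero, neither member lies in $\mathcal S$. Then $\xi_l>0$, and $\pi(-\xi_l)-\pi(\xi_l)\ge-1/K$ by Lemma 2.1. For $l=i$ we have $\pi(-\xi_i)\ge1/2$ and $\pi(\xi_i)\le2/\nu$. Consequently

$$\limsup\Big(-\sum_j\pi_jQ(h_j)\Big)\le v^*_{1i}v^*_{2i}<0.\tag{4.4}$$

*(e) The second sum.* We claim that $|\nabla h_j^Tv|\le CD_j/t$ for all $j$. If $h_j$ is not a product, either the left side vanishes or $D_j\ge\delta t$. In $\nabla\xi_l^Tv=x_{2l}v_{1l}+x_{1l}v_{2l}$, the first term vanishes if $x_{1l}\in\mathcal S$ and is otherwise at most $C|\xi_l|/t$ in absolute value. The second term is symmetric, and the claim follows.

By Lemma 2.1, $W_j\le3\tau/D_j^2$ for all $j$. For the component $-\xi_i$ we have $W_j\le(3-K/9)\tau/D_j^2$ and $D_j^2\le5\xi_i^2$. Hence

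$$\sum_jW_j(\nabla h_j^Tv)^2\le\frac{C\tau}{t^2}-\frac{K\tau}{45}\Big(\frac{v_{1i}}{x_{1i}}+\frac{v_{2i}}{x_{2i}}\Big)^2 .$$

Both $v_{1i}$ and $v_{2i}$ have nonzero limits, and $\xi_i>\mu$, so the square is at least $\delta/t^2-C/\mu$. Since $K\tau/\mu=1/K$, the sum is at most

$$(C-\delta K)\frac{\tau}{t^2}+\frac CK .$$

As $K\to\infty$, its upper limit is at most zero. Together with (4.4), this contradicts (4.3).

Thus the MPCC-CRCQ or the GCQ fails in Case 2. In Case 1 the MPCC-CRCQ fails by Lemma 1.1. This proves 1, and 2 follows from it. Without biactive indices only Case 1 can occur, which with Lemma 1.1 proves 3. □

## 5. Worst-Case Complexity

The better bound in Lemma 4.1 requires the correction (3.8) to absorb the curvature of the constraints. Constant rank is enough for this, although the gradients of the biactive products vanish.

**Lemma 5.1.** *Let the MPCC-CRCQ hold at a feasible point $x^*$. There are a neighborhood $U$ of $x^*$ and a constant $M$, independent of $\nu$, $\mu$ and $\rho$, such that $\kappa\le M\rho$ whenever Step 2 is performed at a point of $U$.*

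*Proof.* Let $U$ be a small closed ball about $x^*$, inside the region of constant rank, on which the inactive components of $h$ are bounded away from zero. Fix $x\in U$ and $a,a'\in E$. Then $\|a\|,\|a'\|\le\rho$, and both $|\nabla h_j^Ta|$ and $|\nabla h_j^Ta'|$ are at most $\sqrt\rho\,D_j$. Because (3.8) is a minimizer, it suffices to find $w$ such that

$$\|w\|\le C\rho^2,\qquad |T(h_j)|\le C\rho D_j\ \text{ for all } j,\qquad\text{where } T(\varphi)=\varphi''[a,a']+\nabla\varphi^Tw.\tag{5.1}$$

Order $\mathcal G$ by increasing $D(\varphi(x))$. Select each member whose gradient is independent of those already selected, and call the selected family $\mathcal B$. Let $w$ be the least-norm solution of $T(\zeta)=0$, $\zeta\in\mathcal B$. Only finitely many families can occur, and each has independent gradients throughout $U$. Hence $\|w\|\le C\rho^2$ uniformly.

Let $\varphi\in\mathcal G\setminus\mathcal B$. By constant rank, $\nabla\varphi=\sum_\zeta\alpha_\zeta\nabla\zeta$ on a neighborhood of $U$. Here $\zeta$ ranges over the members of $\mathcal B$ that precede $\varphi$, and the $\alpha_\zeta$ are $C^1$ functions drawn from a finite list. Differentiating this identity and using $T(\zeta)=0$ gives

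$$T(\varphi)=\sum_\zeta(\nabla\alpha_\zeta^Ta)(\nabla\zeta^Ta').$$

The ordering ensures $D(\zeta(x))\le D(\varphi(x))$, so $|T(\varphi)|\le C\rho D(\varphi(x))$. For an inactive component, $|T(h_j)|\le C\rho^2\le C\rho D_j$. Since $D(\cdot)$ is even, (5.1) holds for all components other than the products.

In particular, $|w_{1l}|\le C\rho D(x_{1l})$ and $|w_{2l}|\le C\rho D(x_{2l})$ for every $l$. Therefore

$$|T(\xi_l)|=|a_{1l}a'_{2l}+a_{2l}a'_{1l}+x_{2l}w_{1l}+x_{1l}w_{2l}|\le C\rho\,D(x_{1l})D(x_{2l}).$$

Finally, $D(x_{1l})D(x_{2l})\le(|x_{1l}|+2\tau)(|x_{2l}|+2\tau)\le|\xi_l|+C\tau\le CD(\xi_l)$. □

**Theorem 5.1.** *Let Assumptions 1.1 and 4.1 hold, and suppose that $\nu$ has a final value $\nu^*$. For $\epsilon\in(0,1]$, an $\epsilon$-KKT pair with $\|y\|_\infty\le4\nu^*$ is returned within $O(\epsilon^{-5/3})$ iterations. If the MPCC-CRCQ holds at every feasible limit point of $\{x^k\}$, the bound is $O(\epsilon^{-3/2})$. The constants may depend on the run but not on $\epsilon$.*

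*Proof.* By Lemma 3.2, the first pair returned with $\mu\le\epsilon/(12\nu^*)$ is as required. All phases up to that time have $\tau\ge\epsilon/(24(\nu^*)^2)$. Since $\tau$ is halved between phases, the bounds of Lemma 4.1 form a geometric sum, which is $O(\epsilon^{-5/3})$.

The feasible limit points form a compact set. Under the MPCC-CRCQ, cover it by the interiors of finitely many neighborhoods from Lemma 5.1. Step 2 is performed only when $\theta_\infty(x^k)\le\mu$, and $\mu\to0$, so all but finitely many of these iterates lie in the cover. From some phase on, the second bound of Lemma 4.1 applies, and the sum is $O(\epsilon^{-3/2})$. □

Our main result makes no assumption on the penalty parameter.

**Theorem 5.2.** *Let Assumptions 1.1 and 4.1 hold. Suppose that $\mathcal X$ contains no infeasible stationary point of $\theta_1$, and that the MPCC-CRCQ and the GCQ hold at every feasible point of $\mathcal X$; the MPCC-LICQ is sufficient for both. Then there are constants $\bar\nu$ and $C$, depending only on the problem and on $\mathcal X$, such that*

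1. *$\nu\le\bar\nu$ at all iterations;*
2. *for every $\epsilon\in(0,1]$, an $\epsilon$-KKT pair with $\|y\|_\infty\le4\bar\nu$ is returned within $C\epsilon^{-3/2}$ iterations;*
3. *every limit point of the returned points is strongly stationary.*

*Proof.* Suppose that Step 1 could reject at points of $\mathcal X$ for arbitrarily large $\nu$, in one run or in different runs. The proof of Theorem 4.2 applies to a convergent sequence of such points and produces a point excluded by the hypotheses. This proves 1, and 3 follows from Theorem 4.1.

Cover the feasible part of $\mathcal X$ by the interiors of finitely many neighborhoods from Lemma 5.1. By compactness, there is $\bar\mu>0$ such that the cover contains every $x\in\mathcal X$ with $\theta_\infty(x)\le\bar\mu$. Phases with $\mu\le\bar\mu$ therefore have at most $C\tau^{-3/2}$ iterations. The remaining phases have $\tau>\bar\mu/\bar\nu$, so their total length is bounded by Lemma 4.1. Summing as in Theorem 5.1 proves 2. □

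## 6. Discussion

The exponent in Theorem 5.2 cannot be lowered. Without constraints, our bound depends only on $L$ and $\Omega$. In that setting, every method that accesses $f$ through its derivatives needs on the order of $\epsilon^{-3/2}$ evaluations in the worst case over functions with Lipschitz Hessians in sufficiently high dimension (Carmon et al., 2020).

Nor can the GCQ be weakened when the constraints are affine, as a variant of the argument of Gould and Tolle (1971) shows. If it fails at $x^*$, some linear form $q^Td$ is nonnegative on the tangent cone and negative somewhere on $\mathcal C$. Take $f(x)=q^T(x-x^*)+\|x-x^*\|^2$. Near $x^*$, the feasible set is the translate of its tangent cone, so $x^*$ is a strict local minimizer without multipliers. At every other nearby feasible point $x$, the direction $x^*-x$ is feasible and is a descent direction. There is then no strongly stationary point near $x^*$ for any method to find.

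These results concern the modified algorithm. Unlike the original analysis, ours assumes locally Lipschitz Hessians and bounded iterates, and the method uses curvature information from its factorizations. Example 2.1 shows that first-order stationarity of the original barrier problems is not enough. As in the stopping test of Coulibaly and Orban (2009), complementarity is measured by the products $x_{1i}x_{2i}$, so an $\epsilon$-KKT pair only ensures $\min\{|x_{1i}|,|x_{2i}|\}\le\sqrt\epsilon$. We do not claim B-stationarity when the penalty parameter diverges. The constants were chosen for ease of proof, and we report no numerical experiments.
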